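# A Short Proof of the Convergence Rates of KNN Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\ell_1$ convergence rate obtained by Zhao and Lai for the truncated $k$ nearest neighbor density estimator on an unbounded support. The proof rests on a deterministic inequality, valid for every density, that compares the estimator with a moving window estimator of nonrandom radius. It needs no tail bound for the nearest neighbor distance and no division of the space by density level. In one range of parameters, the original choice of $k$ does not give the stated rate. We show this by an example and prove the rate with a corrected $k$. We also give short proofs of the other upper bounds of Zhao and Lai.

**Index Terms:** Density estimation, KNN, Convergence rate

## I. Introduction

The $k$ nearest neighbor (kNN) method [3] estimates a probability density function (pdf) at a point from the volume of the smallest ball around that point containing $k$ samples. This ball adapts to the data, which makes the method attractive but complicates its analysis. The bias depends on a random radius, and the radius is large where the pdf is small.

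Moore and Yackel [4] transferred consistency theorems from kernel estimators to kNN estimators. The approach through order statistics is developed in [5], and was used in [6] to study entropy estimation when the pdf can approach zero. Dasgupta and Kpotufe [7] obtained finite sample uniform bounds from the Vapnik–Chervonenkis (VC) inequality. Zhao and Lai [1] derived $\ell_1$ and $\ell_\infty$ rates for both bounded and unbounded supports. Their main result, and the one with the longest proof, is the $\ell_1$ rate of a truncated kNN estimator for distributions with tails [1, Theorem 3]. The journal version [2] treats this case with a different, adaptive estimator, and we know of no other proof for the truncated one.

The proof in [1] splits the error into two terms and studies each of them in three ranges of $f(x)$. It uses Chernoff bounds for both tails of the kNN distance, a fractional moment of the Beta distribution, a negative moment of the kNN distance, and an integration lemma from an earlier paper.

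In this paper, we replace these six cases with two observations. The first concerns the radius $r$ at which a ball would hold $2k$ samples on average if the pdf were constant. If the kNN distance exceeds $r$, then the kNN estimate and the moving window estimate of radius $r$ both lie in $[0,f(x)/2]$, so the first error is at most twice the second. We therefore never need to know how likely a large kNN distance is. The second observation is that, after giving up $1/\ln N$ in an exponent, every error term is bounded on all of $\mathbb R^d$ by a multiple of the same power of $f$. One integration then finishes the proof. The whole argument is in Appendices A and D. Its only probabilistic inputs are the means and variances of a binomial variable and of the reciprocal of a Beta variable.

The idea of comparing the kNN estimator with a fixed bandwidth estimator is due to [4]. Our contribution is a form of the comparison that bounds the expected error at every point and allows truncation. Writing the estimate as a distribution-free factor times a local average is standard [1], [5], [6], as is exchanging a logarithm for a small power. For the $\ell_\infty$ bounds, we follow [7] in using the VC inequality. We do not revisit the lower bounds of [1], except that we include the standard proof of the one in its Theorem 1.

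Section II defines the estimators and states the comparison. Sections III and IV treat bounded and unbounded supports, and Section V concludes. Theorems 1–3 are numbered as in [1].

## II. KNN Density Estimator

Let $X_1,\dots,X_N$ be i.i.d. samples from a distribution $P$ on $\mathbb R^d$ with pdf $f$, and let $2\le k\le N$. Denote by $B(x,s)$ the closed Euclidean ball, by $V_s=v_ds^d$ its volume, and by $n(x,s)$ the number of samples in it. The volume of a general set is written $V(\cdot)$. Let $\rho(x)$ be the distance from $x$ to its $k$-th nearest sample. For $a\in(0,\infty]$, the truncated kNN estimator of [1] is

$$
\hat f_a(x)=\begin{cases}\dfrac{k-1}{NV_{\rho(x)}}&\text{if }\rho(x)\le a,\\[2mm]\dfrac{n(x,a)}{NV_a}&\text{if }\rho(x)>a.\end{cases}
$$

The ordinary kNN estimator is $\hat f_\infty$. The $\ell_1$ and $\ell_\infty$ errors are taken over $S=\{f>0\}$. We write $y\lesssim z$ if $y\le Cz$, in which $C$ depends only on $d$ and the constants in the assumptions, and $y\sim z$ if $y\lesssim z\lesssim y$. As in [1], $N$ is sufficiently large in all statements about rates.

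The moving window estimator and its mean are

$$
\tilde f_s(x)=\frac{n(x,s)}{NV_s},\qquad f_s(x)=\frac{P(B(x,s))}{V_s}.
$$

For $x\in S$, define

$$
r=\min\left\{a,\Big(\frac{2k}{Nv_df(x)}\Big)^{1/d}\right\},\qquad b=\sup_{0<s\le r}|f_s(x)-f(x)|,\qquad W=\frac{k-1}{NP(B(x,\rho(x)))}.
$$

Note that $r$ and $b$ are not random. We omit the argument $x$ when it is fixed.

**Lemma 1.** *For every pdf $f$, every $x\in S$ and every sample for which $W$ is finite,*

$$
|\hat f_a-f|\le\begin{cases}f|W-1|+Wb&\text{if }\rho\le r,\\ 2|\tilde f_r-f|&\text{if }\rho>r.\end{cases}\tag{1}
$$

*Moreover,*

$$
\mathbb E|\hat f_a-f|\le 7b+5fk^{-1/2}+4f\min\{1,(NV_af)^{-1/2}\},\tag{2}
$$

*in which the last term is zero if $a=\infty$.*

*Proof.* See Appendix A. ∎

Up to constants, (2) is the usual bias and variance bound for a moving window of radius $r$. After it is applied, an $\ell_1$ bound is a deterministic calculation.

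## III. Distributions with Bounded Support

In this section we work under the following assumption from [1].

**Assumption 1.** The set $S$ is bounded, and:

(a) $0<m\le f\le M$ on $S$;

(b) $f$ is $L$-Lipschitz on $S$;

(c) the $(d-1)$-dimensional Hausdorff measure of $\partial S$ is at most $C_S$.

### A. $\ell_1$ bound

**Theorem 1.** *Under Assumption 1,*

$$
\mathbb E\|\hat f_\infty-f\|_1\lesssim (k/N)^{1/d}+k^{-1/2}.
$$

*Moreover, fix such a set $S$, and let $\Sigma_A(S)$ be the class of pdfs with support $S$ that satisfy Assumption 1. If $L>0$ and $m<1/V(S)<M$, then, with a constant depending also on $S$,*

$$
\inf_{\hat f}\sup_{f\in\Sigma_A(S)}\mathbb E\|\hat f-f\|_1\gtrsim N^{-1/(d+2)}.
$$

*Proof.* See Appendix B. ∎

The two bounds match for $k\sim N^{2/(d+2)}$. The boundary enters the proof only through the integral of $b$.

### B. $\ell_\infty$ bound

When $S$ is known, the boundary corrected estimator of [1] is

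$$
\hat f_{BC}(x)=\frac{k-1}{NV(B(x,\rho(x))\cap S)}.
$$

Below, $\epsilon\in(0,1)$, and $C_0$ is a sufficiently large constant depending only on $d$.

**Theorem 2.** *Suppose that Assumption 1 holds, and that $V(B(x,s)\cap S)\ge c_Ss^d$ for some $c_S>0$, all $x\in S$ and all $s\le\operatorname{diam}S$. If $k\ge C_0\ln(N/\epsilon)$, then with probability at least $1-\epsilon$,*

$$
\|\hat f_{BC}-f\|_\infty\lesssim (k/N)^{1/d}+k^{-1/2}\sqrt{\ln(N/\epsilon)}.
$$

*Proof.* See Appendix C. ∎

The conditions on the volume and on $k$ are not in the statement of [1, Theorem 2], but its proof uses $P(B(x,\rho))\gtrsim\rho^d$ and $k/\ln N\to\infty$. An example in Appendix C shows that the volume condition cannot be omitted.

## IV. Distributions with Unbounded Support

We now turn to pdfs that are twice differentiable on $\mathbb R^d$ and can be arbitrarily small.

### A. $\ell_1$ bound

The following is the main theorem. Assumptions (a)–(d) are exactly those of [1, Theorem 3].

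**Theorem 3.** *Suppose that there are positive constants $C_b,C_c,C_d$ and $\beta\in(0,1]$ such that*

*(a) $f\le1$;*

*(b) $\|\nabla f\|\le C_bf\,(1+\ln(1/f))$;*

*(c) $\|\nabla^2f\|_{op}\le C_cf\,(1+\ln(1/f))$;*

*(d) $\mathrm P(f(X)<t)\le C_dt^\beta$ for all $t>0$, in which $X$ has pdf $f$.*

*Let $\beta'=\min\{\beta,1/2\}$ and $\beta''=\min\{\beta,2/d\}$. Then for all $2\le k\le N$ and $0<a\le1/(2C_b\ln N)$,*

$$
\mathbb E\|\hat f_a-f\|_1\lesssim k^{-1/2}+(Na^d)^{-\beta'}\ln N+a^2\Big(\frac{k}{Na^d}\Big)^{\beta''}\ln^2N.\tag{3}
$$

*In particular, let*

$$
\tau=\frac{\beta'}{d\beta'^2+1},\qquad\alpha=\min\Big\{\tau,\frac2{d+4}\Big\}.
$$

*If $a\sim N^{-\beta'\tau}$ and $k\sim N^{2\alpha}$, then*

$$
\mathbb E\|\hat f_a-f\|_1\lesssim N^{-\alpha}\ln^2N\le N^{-\min\left\{\frac{\beta}{d\beta^2+1},\frac2{d+4}\right\}}\ln^2N.\tag{4}
$$

*Proof.* See Appendix D. ∎

The right side of (4) and the choice of $a$ are those of [1]. The choice of $k$ stated there is $k\sim N^{2\tau}$. It agrees with ours unless $\tau>2/(d+4)$. This inequality is equivalent to $(2\beta'-1)(d\beta'-2)<0$, that is, to $2/d<\beta<1/2$. In that range we take $k\sim N^{4/(d+4)}$, which is also the value suggested in the discussion following [1, Theorem 4]. The next result shows that the change is necessary.

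**Proposition 1.** *Let $2/d<\beta<1/2$, $a\sim N^{-\beta\tau}$ and $k\sim N^{2\tau}$. The standard Gaussian pdf satisfies (a)–(d), and*

$$
\mathbb E\|\hat f_a-f\|_1\gtrsim N^{-2(1-2\tau)/d},\qquad\text{in which}\quad\frac{2(1-2\tau)}d<\frac2{d+4}.
$$

*Proof.* See Appendix E. ∎

Thus the rate stated in [1] holds for every $d$ and $\beta$, and it holds with the original parameters exactly when $\beta\notin(2/d,1/2)$.

### B. $\ell_\infty$ bound

Under the $\ell_\infty$ criterion the estimator is not truncated, although truncation remains useful in the proof.

**Theorem 4.** *Suppose that (a)–(c) of Theorem 3 hold and $k\ge C_0\ln(N/\epsilon)$. Then with probability at least $1-\epsilon$,*

$$
\|\hat f_\infty-f\|_\infty\lesssim k^{-1/2}\sqrt{\ln(N/\epsilon)}+\begin{cases}(k/N)^{2/d}&\text{if }d>2,\\ (k/N)\ln^dN&\text{if }d=1,2.\end{cases}
$$

*Proof.* See Appendix F. ∎

This is the bound of [1, Theorem 5], whose proof also takes $k/\ln N\to\infty$. The assumption made there on the covering numbers of the level sets of $f$ is not needed.

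## V. Conclusion

We have shown that, for every pdf, the truncated kNN estimator obeys the bias and variance bound of a moving window with a nonrandom radius. This reduces the main theorem of [1] to a Taylor expansion and one integral. The same comparison gives the $\ell_1$ rate for bounded supports and, together with the VC inequality, the uniform rate for unbounded supports.

## Appendix A: Proof of Lemma 1

**Proof of (1).** If $\rho\le r$, then $\hat f_a=Wf_\rho$, so $\hat f_a-f=(W-1)f+W(f_\rho-f)$. If $\rho>r=a$, then $\hat f_a=\tilde f_r$.

If $\rho>r$ and $r<a$, then $\hat f_a$ and $\tilde f_r$ are both fractions with numerator at most $k-1$ and denominator at least $NV_r=2k/f$. Both therefore lie in $[0,f/2]$, and $|\hat f_a-f|\le f\le2|\tilde f_r-f|$.

**Proof of (2).** The map $s\mapsto P(B(x,s))$ is the continuous distribution function of $\|X_1-x\|$. Hence $P(B(x,\rho))$ is the $k$-th smallest of $N$ independent uniform variables, and has law $\mathrm{Beta}(k,N-k+1)$. This gives $\mathbb EW=1$ and, for $k\ge3$,

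$$
\operatorname{Var}W=\frac{(k-1)(N-1)}{(k-2)N}-1\le\frac1{k-2}.
$$

For $k=2$ we use $\mathbb E|W-1|\le2$. In all cases,

$$
\mathbb E|W-1|\le3k^{-1/2}.\tag{5}
$$

Since $n(x,r)$ is binomial, $\tilde f_r$ is nonnegative with mean $f_r\le f+b$ and variance at most $f_r/(NV_r)$. Thus $\mathbb E|\tilde f_r-f_r|\le\phi(f_r)$, in which $\phi(t)=\min\{2t,\sqrt{t/(NV_r)}\}$. The function $\phi$ is increasing and concave with $\phi(0)=0$, so $\phi(f_r)\le\phi(f)+\phi(b)\le\phi(f)+2b$. Using $NV_rf=\min\{2k,NV_af\}$, we obtain

$$
\mathbb E|\tilde f_r-f|\le3b+\phi(f)\le3b+fk^{-1/2}+2f\min\{1,(NV_af)^{-1/2}\}.\tag{6}
$$

Adding the two bounds in (1) and taking expectations with (5) and (6) gives (2). ∎

## Appendix B: Proof of Theorem 1

**Upper bound.** Take $a=\infty$. On $S$ we have $r\le h:=(2k/(Nv_dm))^{1/d}$. By (2), it suffices to show that $\int_Sb\lesssim h$.

Let $U$ be uniform on $B(0,1)$, so that $f_s(x)=\mathbb Ef(x+sU)$. A segment that starts in $S$ and misses $\partial S$ stays in $S$. Therefore

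$$
b(x)\le Lh+M\,\mathrm P\big([x,x+hU]\cap\partial S\ne\emptyset\big).
$$

By Assumption 1(c), $\partial S$ can be covered by countably many balls with radii $s_i\le h$ and $\sum_is_i^{d-1}\lesssim C_S$. For fixed $U$, the points $x$ whose segment meets the $i$-th ball lie in a box of volume $3h(2s_i)^{d-1}$. Since $V(S)\le1/m$, Fubini's theorem gives $\int_Sb\lesssim h$.

**Lower bound.** We use Assouad's method [8]. Since $V(S)>0=V(\partial S)$, the set $S$ has nonempty interior. For $h=N^{-1/(d+2)}$, it therefore contains $J\sim h^{-d}$ disjoint balls $B(z_j,h)$. Fix a nonzero odd Lipschitz function $g$ supported in $B(0,1)$, and define on $S$

$$
p_\sigma(x)=\frac1{V(S)}+ch\sum_{j=1}^J\sigma_j\,g\Big(\frac{x-z_j}h\Big),\qquad\sigma\in\{-1,1\}^J.
$$

For a small constant $c$, these pdfs belong to $\Sigma_A(S)$. Two of them that differ only in $\sigma_j$ have KL divergence $\lesssim c^2h^{d+2}=c^2/N$. By Pinsker's inequality, for small $c$ the laws of the $N$ samples are within $1/2$ in total variation.

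The two pdfs have $\ell_1$ distance $D=2ch^{d+1}\|g\|_1$ on $B(z_j,h)$. Hence the two expected errors of any estimator on that ball sum to at least $D/2$. Averaging over $\sigma$ and summing over $j$ gives the lower bound $JD/4\gtrsim h$. ∎

## Appendix C: Proof of Theorem 2

Let $n(B)$ be the number of samples in $B$. We use the relative deviation inequality of Vapnik and Chervonenkis [9, Theorem 5.1], together with Sauer's lemma. For closed balls, which have VC dimension $d+1$, it states that with probability at least $1-\epsilon$, every ball $B$ satisfies

$$
|n(B)-NP(B)|\le\sqrt{\Lambda\max\{n(B),NP(B)\}},\qquad\Lambda=4(d+1)\ln(2N+1)+4\ln\frac8\epsilon.
$$

Put $\eta=k^{-1/2}\sqrt{\ln(N/\epsilon)}\le C_0^{-1/2}$. For large $C_0$ we have $\Lambda\le k/2$. Then $n(B)\le k+d$ forces $NP(B)\le2(k+d)$, and so

$$
|n(B)-NP(B)|\lesssim k\eta\quad\text{whenever }n(B)\le k+d.\tag{7}
$$

Almost surely the samples are distinct, lie in $S$, and no $d+2$ of them lie on a sphere. Then $k\le n(x,\rho(x))\le k+d$ for every $x$. For large $C_0$, (7) gives

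$$
|W(x)-1|\lesssim\eta\quad\text{and}\quad\tfrac12\le W(x)\le2\qquad\text{for all }x\in S.\tag{8}
$$

So far no assumption on $f$ has been used.

Now $\hat f_{BC}$ is $W$ times the average of $f$ over $B(x,\rho)\cap S$, so $|\hat f_{BC}-f|\le M|W-1|+WL\rho$. Moreover, $mc_S\rho^d\le P(B(x,\rho))\le2k/N$ by (8). The theorem follows. ∎

To see that the volume condition is needed, take $S=\{0\le x_1\le1,\ 0\le x_2\le x_1^2\}\subset\mathbb R^2$, $f\propto1+x_1$ and $k\sim\sqrt N$. For small $s$ we have $P(B(0,s))\sim s^3$, and the average of $f$ over $B(0,s)\cap S$ exceeds $f(0)$ by an amount of order $s$. By (5), with probability tending to one, $|W(0)-1|\le N^{-1/5}$ and hence $\rho(0)\sim N^{-1/6}$. The error at the origin is then of order $N^{-1/6}$, which exceeds $N^{-1/4}\sqrt{\ln N}$.

## Appendix D: Proof of Theorem 3

We first bound the bias of a local average at all points at once.

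**Lemma 2.** *Under (a)–(c), $f$ is positive everywhere. If $0<\delta\le1$ and $0<s\le\delta/(2C_b)$, then for all $x$,*

$$
|f_s(x)-f(x)|\le C_c\,\delta^{-1}s^2f(x)^{1-\delta}.
$$

*Proof.* Let $u=1+\ln(1/f)\ge1$. Assumption (b) says that $\|\nabla\ln u\|\le C_b$ where $f>0$. (An equivalent differential inequality is used in [1] for the far tail.) Hence $u$ cannot tend to infinity along a bounded segment, so $f>0$ everywhere.

For $y\in B(x,s)$, it also follows that $u(y)\ge e^{-\delta/2}u(x)\ge(1-\delta/2)u(x)$. Using (c), and $et\le e^t$ with $t=\delta u(y)/2$,

$$
\|\nabla^2f(y)\|_{op}\le C_c\,e\,u(y)e^{-u(y)}\le\frac{2C_c}\delta e^{-(1-\delta/2)u(y)}\le\frac{2C_c}\delta e^{-(1-\delta)u(x)}\le\frac{2C_c}\delta f(x)^{1-\delta}.
$$

The lemma follows from Taylor's formula, since the linear term averages to zero over the ball. ∎

**Proof of (3).** Let $\delta=1/\ln N$, with $N$ so large that $2\delta\le\min\{\beta',\beta''\}$. Let $A=NV_a$. Since $A\lesssim N$, we have $A^\delta\lesssim1$. We use $f\le1$ and the inequality

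$$
\min\{1,t\}^q\le t^p\qquad(t>0,\ 0\le p\le q).\tag{9}
$$

By (9), $r^2=a^2\min\{1,2k/(Af)\}^{2/d}\le a^2(2k/(Af))^{\beta''-2\delta}$. Since $r\le a\le\delta/(2C_b)$, Lemma 2 gives

$$
b\le C_c\delta^{-1}r^2f^{1-\delta}\lesssim\delta^{-1}a^2(k/A)^{\beta''}f^{1-\beta+\delta}.
$$

Again by (9),

$$
f\min\{1,(Af)^{-1/2}\}\le f\,(Af)^{-(\beta'-\delta)}\lesssim A^{-\beta'}f^{1-\beta+\delta}.
$$

Finally, by (d),

$$
\int f^{1-\beta+\delta}=\int_0^\infty\mathrm P\big(f(X)^{-(\beta-\delta)}>t\big)\,dt\le1+C_d\int_1^\infty t^{-\beta/(\beta-\delta)}dt\le1+\frac{C_d}\delta.
$$

Integrating (2) over $\mathbb R^d$ now gives (3).

**Proof of (4).** The chosen $a$ is admissible in (3) for large $N$, and $Na^d\sim N^{\tau/\beta'}\gtrsim k$. Apart from logarithms, the first two terms of (3) are of order $N^{-\alpha}$ and $N^{-\tau}$.

If $\beta''=2/d$, the third term is $(k/N)^{2/d}\lesssim N^{-2/(d+4)}$. Otherwise $\beta''=\beta\ge\beta'$, and the third term is $\lesssim a^2k^{\beta'}(Na^d)^{-\beta'}\lesssim N^{-\tau}$, because $a^2k^{\beta'}\sim N^{2\beta'(\alpha-\tau)}\le1$.

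This proves the first inequality in (4). The second is an equality for $\beta\le1/2$, and it holds for $\beta>1/2$ because then $\alpha=2/(d+4)$. ∎

## Appendix E: Proof of Proposition 1

For the standard Gaussian pdf, $\|\nabla f\|=\|x\|f$, $\|\nabla^2f\|_{op}\le(1+\|x\|^2)f$ and $\ln(1/f)\ge\|x\|^2/2$. This gives (a)–(c). Markov's inequality gives (d) with $C_d=\int f^{1-\beta}$.

Fix $x\in B(0,1)$. The constants below do not depend on $x$. Since $d\ge5$, the Laplacian $(\|x\|^2-d)f$ is negative and bounded away from zero on $B(0,1)$. Hence $f-f_s\gtrsim s^2$ for small $s$.

By (5), with probability at least $1/2$ we have $|W-1|\le6k^{-1/2}$. Also $k/(Na^d)\sim N^{\tau(2-1/\beta)}\to0$. On this event, therefore, $P(B(x,\rho))\sim k/N$ and $\rho\sim(k/N)^{1/d}=o(a)$. Thus, for some $c>0$,

$$
f-\hat f_a=(f-f_\rho)-(W-1)f_\rho\ge c(k/N)^{2/d}-6k^{-1/2}.
$$

Since $\tau>2/(d+4)$, the last term is negligible compared with $(k/N)^{2/d}\sim N^{-2(1-2\tau)/d}$. This bounds $\mathbb E|\hat f_a(x)-f(x)|$ from below, and integration over $B(0,1)$ completes the proof. ∎

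## Appendix F: Proof of Theorem 4

Work on the event where (7) and (8) hold. Take $\delta\in(0,1]$ with $1-\delta\le2/d$, and put $a=\delta/(2C_b)$ and $\theta=2k/(NV_a)$. The estimates $\hat f_\infty$ and $\hat f_a$ differ only when $\rho>a$, and then both lie in $[0,\theta]$.

We apply (1) to $\hat f_a$. If $\rho\le r$, then (8) gives $|\hat f_a-f|\lesssim\eta+b$. If $\rho>r$, then $n(x,r)<k$, and (7) gives

$$
|\tilde f_r-f|\lesssim b+\frac{k\eta}{NV_r}=b+\frac\eta2\max\{f,\theta\}\le b+\eta+\theta.
$$

By Lemma 2 and (9), $b\le C_c\delta^{-1}a^2(\theta/f)^{1-\delta}f^{1-\delta}\lesssim\theta^{1-\delta}$. Therefore

$$
\|\hat f_\infty-f\|_\infty\lesssim\eta+\theta+\theta^{1-\delta}.
$$

For $d>2$, choose $\delta=1-2/d$, so that $\theta\sim k/N$ and $\theta+\theta^{1-\delta}\lesssim(k/N)^{2/d}$. For $d\le2$, choose $\delta=1/\ln N$. Then $\theta\sim(k/N)\ln^dN\gtrsim1/N$, so $\theta^{1-\delta}\lesssim\theta$. ∎

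## References

[1] P. Zhao and L. Lai, "Analysis of KNN density estimation," arXiv:2010.00438, 2020.

[2] P. Zhao and L. Lai, "Analysis of KNN density estimation," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[3] D. O. Loftsgaarden and C. P. Quesenberry, "A nonparametric estimate of a multivariate density function," *Ann. Math. Statist.*, vol. 36, pp. 1049–1051, 1965.

[4] D. S. Moore and J. W. Yackel, "Consistency properties of nearest neighbor density function estimators," *Ann. Statist.*, vol. 5, pp. 143–154, 1977.

[5] G. Biau and L. Devroye, *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[6] J. Jiao, W. Gao, and Y. Han, "The nearest neighbor information estimator is adaptively near minimax rate-optimal," in *Advances in Neural Information Processing Systems*, 2018, pp. 3156–3167.

[7] S. Dasgupta and S. Kpotufe, "Optimal rates for k-NN density and mode estimation," in *Advances in Neural Information Processing Systems*, 2014, pp. 2555–2563.

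[8] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[9] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, pp. 323–375, 2005.
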